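\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,times,booktabs}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Telescoping Proof of the Initial Distribution
Sensitivity Bounds for Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that solves a Constrained Markov Decision Process (CMDP) for one initial distribution need not solve it for another. Tercan and Ozay gave three upper bounds on the optimal value under a new initial distribution, each by a different method. We prove the main one, the duality bound, with a single telescoping sum that needs neither occupation measures nor a duality theorem. The perturbation and concavity bounds then follow from it in a few lines each, and both turn out to be relaxations of it. This also closes a gap in the original proof of the perturbation bound, which applies a local estimate to perturbations of any size.
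\end{abstract}

\section{Introduction}

A Constrained Markov Decision Process (CMDP) asks for a policy that maximizes one expected cumulative quantity while keeping several others above given thresholds \cite{altman}. Because the constraints are averaged over the initial state, the optimal policy depends on the initial distribution. Continuity properties of CMDPs are a classical subject \cite{altman-shwartz}. Our concern is quantitative: what does the solution for a nominal distribution $\beta_0$ say about the optimal value for another distribution $\beta_1$?

Tercan and Ozay \cite{to} answer with three upper bounds. Their main result, on which their regret analysis rests, is a duality bound \cite[Thm.~1]{to}. Its proof is brief, but it relies on the equivalence of the CMDP with a linear program (LP) and on LP duality. Their perturbation bound \cite[Thm.~3]{to} is derived from a conditioning theorem of Nayakkankuppam and Overton \cite{no}. Their concavity bound \cite[Thm.~5]{to} comes from Jensen's inequality for LP values. The three bounds are then ranked by numerical experiments.

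There is also a direct way to bound the value of a control problem, which is to sum a Bellman inequality along a trajectory. This is the classical verification argument; see \cite[Sec.~6.2]{puterman} and \cite{wang}. The same cancellation underlies potential-based reward shaping \cite{ng}. It is equally classical that an optimal dual solution gives a global affine bound on the optimal value \cite[Ch.~5]{bt}, \cite[Sec.~5.6]{bv}. We claim neither idea as new.

In this paper, we use these ideas to replace the three methods by one. The verification argument proves the duality bound from the definitions. Our contribution is to show that the other two bounds are consequences of it, a reduction that we have not seen recorded. It makes the conditioning theorem and the concavity theorem unnecessary, and it explains why the duality bound is the tightest in the experiments of \cite{to}. It also proves the perturbation bound for every $\beta_1$, whereas an example shows that the estimate used in the original proof can fail.

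\section{Preliminaries}

We keep the setting and most of the notation of \cite{to}. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $[u;v]$ stacks two vectors.

\subsection{Constrained Markov Decision Processes}

Let $\X=\{1,\dots,n\}$ and $\A$ be finite sets of states and actions, with transition probabilities $\Prob(s'|s,a)$ and discount factor $\gamma\in[0,1)$. The reward is $r:\X\times\A\to\Real$, the utilities are $c:\X\times\A\to\Real^K$, and the thresholds are $\tau\in\Real^K$. Policies may be randomized and history dependent. For a policy $\pi$, an initial distribution $\beta$, and a scalar or vector function $f$ on $\X\times\A$, put
\[
V_f^\pi(\beta)=\E\sum_{t\ge0}\gamma^t f(S_t,A_t),
\]
where $S_0\sim\beta$ and the actions follow $\pi$. We call $\pi$ \emph{feasible at} $\beta$ if $V_c^\pi(\beta)\ge\tau$ componentwise, and we call $\beta$ \emph{feasible} if such a policy exists. The optimal value is
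\[
V^*(\beta)=V^*(\beta,\tau)=\sup\{V_r^\pi(\beta): V_c^\pi(\beta)\ge\tau\}.
\]
We use the conventions $\sup\emptyset=-\infty$ and $0\cdot(-\infty)=0$.

\subsection{The Associated Linear Programs}

The bounds are stated in terms of the programs
\begin{align}
&\max_{\rho\ge0}\ \{r^\top\rho: C\rho\ge\tau,\ \Psi\rho=\beta\},
\tag{P}\label{eq:P}\\
&\min_{W\in\Real^n,\,\lambda\ge0}
\{\beta^\top W-\tau^\top\lambda: \Psi^\top W\ge r+C^\top\lambda\}.
\tag{D}\label{eq:D}
\end{align}
Here column $(s,a)$ of $C$ is $c(s,a)$, column $(s,a)$ of $\Psi$ is $e_s-\gamma\Prob(\cdot|s,a)$, and $e_s$ is the point mass at $s$. Written out, the constraint in \eqref{eq:D} says that for all $(s,a)$,
\begin{equation}\label{eq:bellman}
(r+\lambda^\top c)(s,a)\le W(s)-\gamma\sum_{s'}\Prob(s'|s,a)W(s').
\end{equation}

We quote one textbook result, which is also the starting point of \cite{to}. It combines the LP formulation of CMDPs \cite[Ch.~3]{altman} with LP duality \cite[Ch.~4]{bt}.

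\begin{fact}\label{fact}
If $\beta$ is feasible, then \eqref{eq:P} and \eqref{eq:D} have optimal solutions, and both have optimal value $V^*(\beta)$.
\end{fact}

The proof of the main theorem does not use Fact~\ref{fact}. The other proofs use it only at the nominal distribution.

\section{Proving the Bounds for $V^*(\beta_1)$}

Fix a feasible nominal distribution $\beta_0$ and any optimal solution $(W,\lambda)$ of \eqref{eq:D} for $\beta_0$. Define
\[
L(\beta)=\beta^\top W-\tau^\top\lambda .
\]
We first prove $V^*\le L$, and then bound $L$ from above in two ways.

\subsection{The Duality Bound}

The main theorem is obtained by summing \eqref{eq:bellman} over time.

\begin{theorem}\label{thm:dual}
(\cite[Thm.~1]{to}) Every initial distribution $\beta_1$ satisfies
\[
V^*(\beta_1)\le L(\beta_1)=\beta_1^\top W-\tau^\top\lambda .
\]
\end{theorem}
\begin{proof}
If $\pi$ is feasible at $\beta_1$, then
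\begin{align*}
V_r^\pi(\beta_1)+\tau^\top\lambda
&\overset{(a)}{\le}\E\sum_{t\ge0}\gamma^t(r+\lambda^\top c)(S_t,A_t)\\
&\overset{(b)}{\le}\E\sum_{t\ge0}\big(\gamma^tW(S_t)-\gamma^{t+1}W(S_{t+1})\big)\\
&=\E\,W(S_0)=\beta_1^\top W.
\end{align*}
Step (a) uses feasibility and $\lambda\ge0$. Step (b) is \eqref{eq:bellman}, since $S_{t+1}$ has conditional law $\Prob(\cdot|S_t,A_t)$. All summands are bounded by a constant times $\gamma^t$, which justifies taking expectations termwise and telescoping. Now take the supremum over $\pi$.
\end{proof}

\begin{remark}\label{rem:delta}
The proof uses only \eqref{eq:bellman} and $\lambda\ge0$, and neither involves $\tau$. It therefore gives $V^*(\beta_1,\tau-\delta)\le L(\beta_1)+\delta^\top\lambda$ for every $\delta\in\Real^K$, which is \cite[Rem.~1]{to}.
\end{remark}

\subsection{The Perturbation Bound}

Let $\rho^*$ be optimal in \eqref{eq:P} for $\beta_0$, and set
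\[
M=\begin{bmatrix}C&-I\\ \Psi&0\end{bmatrix},\qquad
x=\begin{bmatrix}\rho^*\\ C\rho^*-\tau\end{bmatrix}\ge0 .
\]
Let $J=\{j:x_j>0\}$. Collect the columns of $M$ indexed by $J$ in $R_1$ and the remaining columns in $R_2$. The second bound of \cite{to} involves the inverse of
\[
R=\begin{bmatrix}R_1&0&0\\0&R_1^\top&0\\0&R_2^\top&I\end{bmatrix},
\]
so its statement presupposes that $R$ is invertible. Its constant is
\[
\kappa=\min\big(\|[\beta_1;-\tau]\|\,\|R^{-1}\|+\|W\|,\ \|R^{-1}\|\,\|r\|\big).
\]
We show that $\kappa$ is an overestimate of $\|W\|$, the slope of $L$.

\begin{theorem}\label{thm:pert}
(Strengthening \cite[Thm.~3]{to}) If $R$ is invertible, every initial distribution $\beta_1$ satisfies
\[
V^*(\beta_1)\le L(\beta_1)\le V^*(\beta_0)+\kappa\,\|\beta_1-\beta_0\|.
\]
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:dual}. Fact~\ref{fact} gives $L(\beta_1)=V^*(\beta_0)+W^\top(\beta_1-\beta_0)$, so by Cauchy--Schwarz it suffices to show $\|W\|\le\kappa$. The first entry of the minimum is clearly at least $\|W\|$.

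For the second entry, put $y=[-\lambda;W]$ and $\bar r=[r;0]$. The constraints of \eqref{eq:D} read $M^\top y\ge\bar r$. Since $Mx=[\tau;\beta_0]$, Fact~\ref{fact} gives
\[
x^\top(M^\top y-\bar r)=L(\beta_0)-r^\top\rho^*=0 .
\]
Both factors are nonnegative vectors, so the second vanishes on $J$. Thus $R_1^\top y=\bar r_J$, that is, $R^\top[y;0;0]=[\bar r_J;0;0]$. Hence $\|W\|\le\|y\|\le\|R^{-1}\|\,\|r\|$.
\end{proof}

\begin{remark}\label{rem:delta-pert}
Let $\phi=\|[\beta_1-\beta_0;\delta]\|$. Starting from Remark~\ref{rem:delta}, the same argument gives
\begin{align*}
V^*(\beta_1,\tau-\delta)-V^*(\beta_0,\tau)
&\le\phi\,\|[W;\lambda]\|\\
&\le\phi\,\|R^{-1}\|\,\|r\|.
\end{align*}
This implies \cite[Rem.~2]{to} with $\|[W;\lambda]\|$ in place of $\|W\|$. Section~\ref{sec:ex-threshold} shows that the remark fails without a change of this kind.
\end{remark}

\subsection{The Concavity Bound}

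The third bound involves the optimal values at the uniform distribution $\upsilon$ and at the point masses $e_i$. It follows by choosing $\upsilon$ as the nominal distribution.

\begin{theorem}\label{thm:conc}
(Strengthening \cite[Thm.~5]{to}) Suppose $\upsilon$ is feasible, and define $L$ using $\beta_0=\upsilon$. For every initial distribution $\beta_1$, with $\alpha=\max_i\beta_1(i)$,
\[
V^*(\beta_1)\le L(\beta_1)\le
\alpha nV^*(\upsilon)-\sum_i(\alpha-\beta_1(i))V^*(e_i).
\]
\end{theorem}
\begin{proof}
Every distribution $\beta$ satisfies $L(\beta)=\sum_i\beta(i)L(e_i)$. Applying this to $\beta_1$ and $\upsilon$ gives
\[
L(\beta_1)=\alpha nL(\upsilon)-\sum_i(\alpha-\beta_1(i))L(e_i).
\]
The weights $\alpha-\beta_1(i)$ are nonnegative, $L(\upsilon)=V^*(\upsilon)$ by Fact~\ref{fact}, and $L\ge V^*$ at $\beta_1$ and at each $e_i$ by Theorem~\ref{thm:dual}.
\end{proof}

\subsection{Comparison of Proofs and Bounds}

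Table~\ref{tab} lists the results on which each proof depends.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Bound}&\textbf{Proof in \cite{to}}&\textbf{Proof here}\\
\midrule
Duality&Fact~\ref{fact} at $\beta_1$&Definitions only\\[3pt]
Perturbation&Fact~\ref{fact} at $\beta_0$ and $\beta_1$,&Theorem~\ref{thm:dual},\\
&conditioning theorem \cite{no}&Fact~\ref{fact} at $\beta_0$\\[3pt]
Concavity&LP formulation,&Theorem~\ref{thm:dual},\\
&concavity of LP values&Fact~\ref{fact} at $\upsilon$\\
\bottomrule
\end{tabular}
\caption{Results used in the proof of each upper bound.}
\label{tab}
\end{table}

For the duality bound, the original proof is already only a few lines long once Fact~\ref{fact} is granted, so the saving is in prerequisites. The usual way to lighten that proof is to use weak duality alone. One must then still construct the occupation measure of a policy, derive the flow equations $\Psi\rho=\beta_1$, and pair them with $W$. The telescoping sum replaces all three steps.

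The largest saving is in the perturbation bound. The original proof controls how far the primal and dual optimizers move, and then converts this into two separate estimates of the value. Our proof never considers an optimizer at $\beta_1$.

For the concavity bound, one linear identity replaces the construction of a convex combination and the use of Jensen's inequality. Our proof does use strong duality at $\upsilon$, which the original avoids, but it gives a stronger conclusion.

Indeed, Theorems~\ref{thm:pert} and~\ref{thm:conc} compare the bounds themselves. The duality bound never exceeds the perturbation bound for the same nominal distribution. When that distribution is uniform, as in the numerical comparison of \cite{to}, it never exceeds the concavity bound either.

\section{Application to Regret}

The regret of a policy $\pi$ that is feasible at $\beta$ is $V^*(\beta)-V_r^\pi(\beta)$. The robustness guarantees of \cite[Sec.~IV]{to} bound it by $L(\beta)-V_r^\pi(\beta)$, as Theorem~\ref{thm:dual} permits. For a nominally optimal policy, keeping the slack in the telescoping sum evaluates this quantity. The computation is a form of the performance difference identity \cite{kl}.

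\begin{proposition}
Let $\beta_0$ have full support, and let $\pi$ be optimal at $\beta_0$. Then every initial distribution $\beta$ satisfies
\[
V^*(\beta)-V_r^\pi(\beta)\le L(\beta)-V_r^\pi(\beta)
=\lambda^\top\big(V_c^\pi(\beta)-\tau\big).
\]
\end{proposition}
\begin{proof}
Let $g(s,a)\ge0$ be the right side of \eqref{eq:bellman} minus the left side. Telescoping as in Theorem~\ref{thm:dual} gives
\[
L(\beta)-V_r^\pi(\beta)=V_g^\pi(\beta)+\lambda^\top\big(V_c^\pi(\beta)-\tau\big).
\]
At $\beta_0$, the left side is zero and both terms on the right are nonnegative. Hence $\sum_i\beta_0(i)V_g^\pi(e_i)=0$. By full support, every $V_g^\pi(e_i)$ is zero, so $V_g^\pi(\beta)=0$ for all $\beta$. This proves the equality, and Theorem~\ref{thm:dual} gives the inequality.
\end{proof}

Thus the regret of the nominal policy is at most its constraint surplus, priced at the nominal multipliers.

\section{Examples}

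All three upper bounds of \cite{to} have now been proved as stated. Two examples explain why we do not also recover some auxiliary claims made there.

\subsection{A Change of Optimal Basis}

The original proof of the perturbation bound uses \cite[Thm.~2]{to}, which implies that optimizers of \eqref{eq:P} satisfy
\begin{equation}\label{eq:false}
\|\rho^*(\beta_1)-\rho^*(\beta_0)\|\le\|R^{-1}\|\,\|\beta_1-\beta_0\|
\end{equation}
for every feasible $\beta_1$. The same theorem is used there to obtain the lower bound
\begin{equation}\label{eq:false-lower}
V^*(\beta_1)\ge V^*(\beta_0)-\kappa\,\|\beta_1-\beta_0\|.
\end{equation}
However, the analysis in \cite{no} concerns sufficiently small perturbations. Without that restriction, both inequalities can fail.

Take $\gamma=0$, $\X=\{1,2\}$, $\A=\{a,b\}$, and one constraint with threshold $\tau=\eta$, where $0<\eta<1/16$. For both states $s$, let $r(s,a)=0$, $r(s,b)=-1$, and $c(s,b)=\eta$. Let $c(1,a)=1$ and $c(2,a)=0$.

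At $\beta_0=(2\eta,1-2\eta)$, the unique optimizer always plays $a$. Its value is $0$ and its utility is $2\eta>\tau$, so
\[
R_1=\begin{bmatrix}1&0&-1\\1&0&0\\0&1&0\end{bmatrix},\qquad
R_2=\begin{bmatrix}\eta&\eta\\1&0\\0&1\end{bmatrix}.
\]
The nonzero blocks of $R^{-1}$ are $R_1^{-1}$, $R_1^{-\top}$, $-(R_1^{-1}R_2)^\top$, and $I$. Their squared Frobenius norms are $4$, $4$, $2+(1-\eta)^2+\eta^2$, and $2$, so $\|R^{-1}\|<4$.

At $\beta_1=(0,1)$, the constraint forces action $b$. Hence $V^*(\beta_1)=-1$, and $\rho^*(2,b)$ moves from $0$ to $1$. On the other hand, $\|\beta_1-\beta_0\|=2\sqrt2\,\eta$ and $\|r\|=\sqrt2$. Both $\|R^{-1}\|\,\|\beta_1-\beta_0\|$ and $\kappa\|\beta_1-\beta_0\|$ are therefore less than $16\eta<1$, which contradicts \eqref{eq:false} and \eqref{eq:false-lower}.

\subsection{A Change of Threshold}\label{sec:ex-threshold}

The claim in \cite[Rem.~2]{to} is that $V^*(\beta_1,\tau-\delta)\le V^*(\beta_0,\tau)+\kappa\phi$. Take one state, $\gamma=0$, $\tau=-1/2$, and two actions with $(r,c)=(0,0)$ and $(r,c)=(N,-1)$, where $N>0$. Then $\rho^*=(1/2,1/2)$, $W=0$, and $\lambda=N$. The matrix $R$ is invertible and independent of $N$, so $\kappa$ stays bounded as $N$ grows. Taking $\delta=1/4$ gives $\phi=1/4$ and raises the optimal value by $N/4$, so the claim fails for large $N$. The first inequality in Remark~\ref{rem:delta-pert} holds here with equality.

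\section{Conclusion}

One telescoping sum proves the duality bound of Tercan and Ozay from the definitions. Their perturbation bound follows by estimating the slope of this affine bound, and their concavity bound follows by evaluating it at the point masses. All three upper bounds hold for arbitrary changes of the initial distribution, although the accompanying perturbation lower bound does not.

\end{document}
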